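# A Sharp 1/R Law for Undercutting and Duopoly Markups among Identical Databases with Local Spectrum Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A white space database learns about interference from its own subscribers, so its information improves with its market share. Luo, Gao and Huang modeled this externality through one market-wide share per database. Interference, however, is local. We place their market on a uniformly populated plane, where devices roam isotropically within unit distance of home, and we study price competition for long-run profit per unit area. Suppose that the databases have a common quality function and positive costs, and do not price below cost. Call a disc that is initially served by one database a stronghold, and call a price regular if a monopolist has a unique, positive equilibrium share at all nearby prices.

Near a regular price, we give a variational formula for a sharp constant $h^*>0$. For large $R$, a database with a stronghold of radius $R$ takes over the plane by undercutting all rivals by $h/R$ if $h>h^*$. If $h<h^*$, an incumbent holding the rest of the plane eliminates it. For such an entrant and incumbent with the same regular cost, a pure price equilibrium exists for large $R$, and in every pure equilibrium the incumbent's markup is $(h^*+o(1))/R$. For any number of databases with distinct costs and growing strongholds, profits at approximate pure equilibria converge to Bertrand profits.

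## I. Introduction

### A. Motivations

Unlicensed white space devices (WSDs) consult a geo-location database before using a TV channel, and the list of available channels is free. To finance the databases, Luo, Gao and Huang [1] proposed an information market called MINE GOLD. Each database sells estimates of interference, which spare a device the energy cost of sensing. A database can predict the channel choices of its own subscribers, so its estimates improve as its share grows.

The viability of this market depends on how much profit survives competition. In [1], the externality is what differentiates otherwise identical databases. Initial shares decide which equilibrium is reached, and in the simulations a larger initial share supports a higher price.

These conclusions use a single share per database, as if all subscribers were equally informative about every location. Yet a subscriber says nothing about the interference far from where it operates. A database with a negligible national share can therefore have the best information in one region. Competition then takes place along the borders between regions, which a model with one share per database cannot describe.

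### B. Contributions

We keep the services, payoffs and update rule of [1], and make the externality local. Spatially constant states of our model follow exactly the dynamics of [1]. We ask two questions:

- *Which market equilibrium emerges when databases start from different regions?*
- *What markup can a database sustain because of its existing subscribers?*

The planar dynamics are infinite-dimensional and nonsmooth, and long-run demand is discontinuous in prices. Our results are as follows. Throughout, costs are positive and prices are at least costs.

- *Equilibrium selection (Theorem 1).* If two databases have large strongholds, their long-run shares approach those at the maximizer of an explicit potential, provided that it is unique. With any number of databases, a common quality function and large strongholds, a database that is cheapest by a fixed margin asymptotically excludes the others.

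- *A sharp undercutting law (Theorem 2).* With a common quality function and prices near a regular price, the critical discount for a stronghold of radius $R$ is $(h^*+o(1))/R$. The constant is $h^*=\sigma/\Lambda$, where $\sigma$ is the potential lost per unit length of border and $\Lambda$ is the price sensitivity of the potential. The quality function need not be concave or differentiable.

- *Price equilibrium (Theorems 3 and 4).* Assume a common quality function. With distinct costs and growing strongholds, profits at approximate pure equilibria tend to Bertrand profits. With two databases of equal regular cost, one holding a large disc and the other its complement, an exact pure equilibrium exists. In every pure equilibrium the incumbent's markup is $(h^*+o(1))/R$.

In the last case the incumbent starts with a market-wide share of 100%. Its markup is nevertheless determined by the radius of the entrant's stronghold, and it vanishes as that radius grows.

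Section II discusses earlier work, and Section III gives the model. Sections IV and V treat monopoly and oligopoly. Section VI evaluates the bounds, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

In [1], Luo *et al.* study prices through an auxiliary game in which databases choose shares. A deviation in that game holds the rivals' shares fixed, while a price deviation holds their prices fixed. The two games thus differ as Cournot and Bertrand competition do. We work with the price game directly.

In [2], Bental and Spiegel study vertical differentiation in which quality is network size. Price competition with local externalities is studied by Banerji and Dutta [3], Aoyagi [4], Fjeldstad *et al.* [5], and Li *et al.* [6]. In particular, [3] shows that some interaction graphs support segmentation and positive profits. In [7], Biglaiser and Crémer study the value of incumbency without geography.

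The idea that local interaction selects an equilibrium is well established. Ellison [8] and Morris [9] analyze the spread of risk-dominant actions, and Oyama and Takahashi [10] treat supermodular games. In [11], Pęski shows that two-dimensional lattices select a potential maximizer in binary games with heterogeneous players. In coding theory, the same phenomenon is called threshold saturation. Yedla *et al.* [12] prove it for smooth vector recursions coupled along a line, and Kudekar *et al.* [13] construct the scalar waves. Our potential has the form used in [12], and Theorem 1(a) is a planar, nonsmooth counterpart of these results. They identify which state spreads, but they do not give the sharp critical seed size or the resulting equilibrium prices.

The balance between area and perimeter behind Theorem 2 comes from classical nucleation theory; see [14] for a rigorous treatment of the Ising model. We define $\sigma$ through optimal one-dimensional profiles, following the theory of nonlocal phase transitions [15]. Our use of expanding subsolutions follows Weinberger [16]. To our knowledge, the sharp threshold for this two-database system and the price equilibria are new. The proofs do not rely on any of the cited theorems.

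## III. System Model

### A. Databases and White Space Devices

There are $M$ databases and a continuum of WSDs. A WSD has a type $\theta\in(0,1]$. The distribution function $F$ of types is continuous and strictly increasing on $[0,1]$, with $F(0)=0$. As in [1], a WSD chooses the largest of the payoffs

$$
\theta B\ \ \text{(basic service)},\qquad \theta S-c_S\ \ \text{(sensing)},\qquad \theta q_m-p_m\ \ \text{(database } m).
$$

Here $B<S$ and $c_S>0$. Database $m$ has quality $q_m$ and price $p_m>0$. Ties are broken by a fixed priority order.

Let $T_m(q)$ be the fraction of types that choose database $m$, and let $T=(T_1,\dots,T_M)$. We suppress the dependence on prices. Database $m$ is *unchosen* at $q$ if $T_m(q)=0$.

### B. Local Network Externality

The homes of the WSDs are spread uniformly over $\mathbb R^2$, independently of type. In each slot, a WSD with home $x$ operates at the site $x+Y$, where $Y$ has density $K$. Each site is a small interference neighborhood. If a fraction $a$ of the WSDs there subscribe to database $m$, its information at that site has quality $g_m(a)$.

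**Assumption 1.** The density $K$ is bounded, radially symmetric, radially nonincreasing, and supported in the unit disc.

**Assumption 2.** Each $g_m:[0,1]\to[B,S)$ is continuous and strictly increasing.

We speak of a *common quality function* if $g_m=g$ for all $m$, as in the main model of [1].

Let $\eta_m^t(x)$ be the share of database $m$ in slot $t$ among the WSDs with home $x$. The site qualities $u^t$, the expected qualities $q^t$, and the next shares are

$$
u_m^t=g_m(K*\eta_m^t),\qquad q^t=K*u^t,\qquad \eta^{t+1}=T(q^t). \tag{1}
$$

For affine $g_m$, (1) also describes stationary devices whose interference weights are $K*K$.

We write $\mathbb D(x,r)$ for the disc with center $x$ and radius $r$, and $\mathbb D_r=\mathbb D(0,r)$.

**Definition 1 (Stronghold).** Database $m$ has a stronghold of radius $R$ if $\eta_m^0=1$ on some disc of radius $R$.

Unless stated otherwise, the initial shares outside the strongholds are arbitrary nonnegative measurable functions with sum at most one.

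### C. Two-Stage Interaction Model

In Stage I, database $m$ has a cost $c_m\in(0,S-B)$ per subscriber and chooses one price $p_m\in[c_m,S-B]$. The upper limit is harmless, since the price $S-B$ already attracts nobody.

In Stage II, the market follows (1). The long-run demand and profit of database $m$ are

$$
D_m=\liminf_{\ell\to\infty}\ \liminf_{t\to\infty}\ \frac1{|\mathbb D_\ell|}\int_{\mathbb D_\ell}\eta_m^t,
\qquad \Pi_m=(p_m-c_m)D_m .
$$

A *price equilibrium* is a pure Nash equilibrium for the payoffs $\Pi_m$.

## IV. Monopoly Information Market

We first define a potential for any $M$. On the box $\mathcal U=\prod_m[g_m(0),g_m(1)]$, let

$$
\Psi(u)=V(u)-H(u),\qquad H(u)=\sum_m\int_{g_m(0)}^{u_m}g_m^{-1}(s)\,ds,
$$

where

$$
V(q)=\int\max\Big\{B,\ S-\frac{c_S}\theta,\ \max_m\Big(q_m-\frac{p_m}\theta\Big)\Big\}\,dF(\theta).
$$

Dividing a WSD's payoffs by $\theta$ does not change its choice. Hence $T(q)$ is a subgradient of the convex function $V$ at $q$. The function $V$ is jointly continuous in qualities and positive prices, and $H$ is strictly convex. On vectors, $g$ and $g^{-1}$ act coordinatewise.

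**Lemma 1.** *If $z$ is a local maximizer of $\Psi$ on $\mathcal U$, then $T(z)=g^{-1}(z)$. Moreover, $T$ is jointly continuous in qualities and prices at this point.*

Thus maximizers of $\Psi$ are market equilibria in the sense of [1].

For a monopolist with price $p$, write $N_p$, $v_p$ and $\psi_p$ for $T$, $V$ and $\Psi$. At quality $q<S$, its subscribers form the possibly empty interval

$$
\Theta(p,q)=\{\theta\in(0,1]:\ \theta(q-B)\ge p,\ \ \theta(S-q)\le c_S-p\},
$$

and $N_p(q)$ is jointly continuous. Define the *selected demand*

$$
d(p)=g^{-1}\big(\text{largest maximizer of }\psi_p\big).
$$

**Lemma 2.** *If $p<p'$, every maximizer of $\psi_p$ is at least $g(d(p'))$. The function $d$ is nonincreasing and left-continuous.*

**Definition 2 (Regular Price).** A price $\kappa>0$ is regular if, for every $p$ near $\kappa$, the equation $a=N_p(g(a))$ has exactly one solution, and this solution is positive.

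By Lemma 1 the solution is $d(p)$, and uniqueness makes $d$ continuous near $\kappa$. Uniqueness is also assumed in the monopoly pricing analysis of [1]. We need regularity only in Theorems 2 and 4.

## V. Oligopoly Information Market

### A. Stage II: Market Dynamics and Equilibrium

With a common quality function, the potential favors the cheaper database.

**Lemma 3.** *Let $M=2$, with a common quality function. If $p_1<p_2$, the maximizers of $\Psi$ are the points $(u,g(0))$ for which $u$ maximizes $\psi_{p_1}$. If $p_1=p_2$, they are these points and the points $(g(0),u)$.*

**Theorem 1 (Equilibrium Selection).** *Let $M\ge2$. Consider a sequence of initial states in which every database has a stronghold of radius $R\to\infty$. Let the prices converge to a positive vector $\bar p$.*

*(a) Suppose that $M=2$ and that $\Psi$ has a unique maximizer $z$ at the prices $\bar p$. Then $D_m\to g_m^{-1}(z_m)$. Here $g_1$ and $g_2$ may differ.*

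*(b) With a common quality function, $\limsup\sum_mD_m\le d(\min_m\bar p_m)$.*

*(c) With a common quality function, suppose that $\bar p_m<\bar p_j$ for all $j\ne m$. Then $D_j\to0$ for $j\neq m$, and $\liminf D_m\ge d(p)$ for every $p>\bar p_m$.*

Theorem 1 does not decide between nearly equal prices, which is where equilibrium markups are determined. We now resolve this case.

Assume a common quality function, fix a regular price $\kappa$, and put

$$
u^*=g(d(\kappa)),\qquad z^+=(u^*,g(0)),\qquad z^-=(g(0),u^*).
$$

Let $V^0$ and $\Psi^0$ denote $V$ and $\Psi$ for the duopoly with prices $(\kappa,\kappa)$. By Lemma 3, $\Psi^0$ attains its maximum $\Psi^*$ exactly at $z^+$ and $z^-$.

A *border* is a map $w:\mathbb R\to\mathcal U$ with $w_1$ nonincreasing, $w_2$ nondecreasing, $w(-\infty)=z^+$ and $w(+\infty)=z^-$. Let $k$ be the density of the first coordinate $Y_1$ of $Y$. Define

$$
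\sigma=\inf_{\text{borders }w}\int_{\mathbb R}\big[\Psi^*+k*H(w)-V^0(k*w)\big]\,ds, \tag{2}
$$

$$
\Lambda=\int_{\Theta(\kappa,u^*)}\frac{dF(\theta)}{\theta},\qquad h^*=\frac\sigma\Lambda .
$$

**Proposition 1 (Size of the Constant).** *We have $0<\Lambda<\infty$ and*

$$
0<\sigma\le d(\kappa)\,\big(u^*-g(0)\big)\,\mathbb E|Y_1| .
$$

We say that database $m$ *takes over* if, on every fixed disc, all other shares are eventually zero and $\eta_m^t\to d(p_m)$ uniformly.

**Theorem 2 (Sharp Undercutting Law).** *Let $M\ge2$, with a common quality function, and let $\kappa$ be regular. For each $h>0$ with $h\ne h^*$, there are $R_0$ and $\delta>0$ such that the following holds for $R\ge R_0$ and $|p_m-\kappa|<\delta$.*

*(a) Let $h>h^*$. If database $m$ has a stronghold of radius $R$, and all other prices are at least $p_m+h/R$, then $m$ takes over.*

*(b) Let $h<h^*$. If $\eta_m^0=1$ outside a disc of radius $R$, and all other prices are at least $p_m-h/R$, then $m$ takes over.*

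To interpret the constant, consider a disc of radius $r$ served at a discount $\Delta p$. It gains about $\pi r^2\Lambda\,\Delta p$ in potential and loses about $2\pi r\sigma$ along its border. The net gain increases with $r$ exactly when $\Delta p>h^*/r$.

### B. Stage I: Price Competition Game Equilibrium

Along a sequence of initial states, an *asymptotic equilibrium* is a sequence of price vectors for which the largest gain from a unilateral deviation tends to zero. Every sequence of price equilibria is an asymptotic equilibrium.

**Theorem 3 (Bertrand Limit).** *Let $M\ge2$, with a common quality function and costs $c_1\le\dots\le c_M$. If $M\ge3$, assume that the costs are distinct. Suppose that every database has a stronghold of radius $R\to\infty$. Then asymptotic equilibria exist, and along each of them*

$$
\Pi_1\to\Pi^{\mathrm B}:=\sup_{c_1\le p\le c_2}(p-c_1)\,d(p),\qquad \Pi_m\to0\quad(m\ge2).
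$$

The limit depends on neither the initial shares nor the presence of further, costlier databases. For two databases with equal costs it is zero. The next theorem gives the rate.

**Theorem 4 (Equilibrium Markup).** *Let $M=2$, with a common quality function and a common regular cost $\kappa$.*

*(a) If both databases have strongholds of radius $R$, then every price equilibrium satisfies*

$$
\Pi_1+\Pi_2\le\frac{3h^*d(\kappa)+o(1)}R\qquad(R\to\infty).
$$

*(b) Suppose that database 1, the entrant, initially serves $\mathbb D_R$, and that database 2, the incumbent, serves its complement. Then a price equilibrium exists for all large $R$. Every price equilibrium satisfies*

$$
p_1=\kappa+\frac{o(1)}R,\qquad p_2=\kappa+\frac{h^*+o(1)}R,\qquad D_1=o(1),\qquad D_2=d(\kappa)+o(1).
$$

## VI. Numerical Results

We evaluate the bounds at parameters from [1]. Types are uniform, $B=2$, $S=8$, $c_S=2$, $g(a)=4.8+1.2a^{0.4}$, and the cost is $\kappa=0.2$. We take $K$ uniform on the unit disc, so $\mathbb E|Y_1|=4/(3\pi)$.

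Every solution of $a=N_\kappa(g(a))$ is at least $N_\kappa(g(0))>0.49$. On $[0.48,1]$, the right side has slope below $0.36$. Both inequalities persist at nearby prices, so $\kappa$ is regular. We find

$$
d(\kappa)\approx0.806,\qquad u^*\approx5.901,\qquad \Theta(\kappa,u^*)\approx[0.0513,\,0.8575],\qquad\Lambda\approx2.82 .
$$

Proposition 1 gives $\sigma\le0.377$ and $h^*\le0.134$.

| Market | Total profit per unit area |
|---|---|
| Monopoly at price $0.7$ | at least $0.17$ |
| Duopoly equilibrium with any strongholds of radius $R$ | at most $(0.324+o(1))/R$ |
| Duopoly equilibrium with the entrant on $\mathbb D_R$ | at most $(0.108+o(1))/R$ |

For comparison, suppose that quality depended on market-wide shares. An entrant on a bounded disc would then have quality $g(0)$. An incumbent charging $0.27$ would keep a share of about $0.74$ and exclude an entrant pricing at cost, whatever the value of $R$.

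## VII. Conclusion

We studied the information market of [1] with a local externality on a uniformly populated plane. For databases with a common quality function, near a regular price, the critical discount is asymptotically $\sigma/(\Lambda R)$. This is also the incumbent's equilibrium markup against an entrant with the same regular cost on a disc of radius $R$. In this setting, accumulated subscribers give little protection against a rival with a large stronghold.

The results concern pure strategies and long-run profit. They do not cover zero costs, or tied costs in markets with three or more databases. The exact markup is proved only for a circular stronghold. Uneven population density is a natural next question, since sparsely populated areas may stop a border from moving.

## Appendix

### A. Proofs for Lemmas 1–3

*Lemma 1.* Let $A\in[0,1]^M$ be a subgradient of $V$ at $z$. Then

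$$
\Psi(w)-\Psi(z)\ge A\cdot(w-z)-H(w)+H(z).
$$

The right side is strictly concave in $w$, vanishes at $z$, and is maximized at $g(A)$. If $g(A)\ne z$, a small move from $z$ toward $g(A)$ increases $\Psi$. Hence $A=g^{-1}(z)$.

This applies to $A=T(z)$. It also applies to every limit point of $T$ as qualities and prices converge, because the subgradient inequality passes to the limit. ∎

*Lemma 2.* Let $u$ maximize $\psi_p$ and $u'$ maximize $\psi_{p'}$, and suppose that $u<u'$. Adding the two optimality inequalities gives $\int_u^{u'}(N_p-N_{p'})\le0$. The integrand is continuous and nonnegative. It is positive at $u'$, because $N_{p'}(u')=g^{-1}(u')>0$ and a lower price strictly lowers the left endpoint of $\Theta$. This is a contradiction.

It follows that $d$ is nonincreasing. As $p_n\uparrow p$, the limit of $g(d(p_n))$ is at least $g(d(p))$ and maximizes $\psi_p$. It therefore equals $g(d(p))$. ∎

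*Lemma 3.* For $p_1\le p_2$ we have $V(u)\le v_{p_1}(\max\{u_1,u_2\})$, with equality if $u_1\ge u_2$ or $p_1=p_2$. Hence $\max\Psi=\max\psi_{p_1}$. At a maximizer, the smaller coordinate must be $g(0)$ and the larger must maximize $\psi_{p_1}$.

It remains to exclude a maximizer with $u_2>u_1$ when $p_1<p_2$. At such a point Lemma 1 gives $T_2(u)>0$. This makes the inequality for $V$ strict, a contradiction. ∎

### B. Comparison Principles and Barriers

For $M=2$, write $u\succeq u'$ if $u_1\ge u_1'$ and $u_2\le u_2'$. Let $\wedge$ and $\vee$ be the meet and join for this order. Let $\top$ and $\bot$ be the greatest and least points of $\mathcal U$, and put $e=(1,-1)$.

The site qualities follow $u^{t+1}=Qu^t$, where

$$
Qu=g\big(K*T(K*u)\big).
$$

The value $Qu(x)$ depends only on the values of $u$ in $\mathbb D(x,2)$.

**Lemma 4 (Comparison).** *Parts (b)–(d) assume a common quality function.*

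*(a) For $M=2$, the maps $T$ and $Q$ preserve $\succeq$. They increase in this order when $p_1$ falls or $p_2$ rises.*

*(b) Merge all rivals of database $m$ into one rival with their total initial share. Give it a price $p'\ne p_m$ that is at most their lowest price. At all times and places, $m$ has at least its share in this duopoly, and its rivals together have at most the merged rival's share.*

*(c) If all prices are at least $p$, then $T_m(q)\le N_p(q_m)$ and $\sum_mT_m(q)\le N_p(\max_mq_m)$. Hence each share, and also the total share, is bounded by the monopoly trajectory at price $p$ with the same initial value.*

*(d) Suppose that the rivals of $m$ are unchosen on $\mathbb D(x,2i)$ for $i$ consecutive slots. Then the resulting share of $m$ at $x$ lies between the $i$-th iterates of $a\mapsto N_{p_m}(g(a))$ from $0$ and from $1$. If this map has a unique fixed point, both iterates tend to $d(p_m)$.*

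*Proof.* A WSD that chooses a database still chooses it when that offer improves and the other offers worsen. This gives (a) and (c).

For (b), use induction on $t$. Database $m$ has at least its duopoly quality, and each rival has at most the merged rival's quality. A WSD that strictly prefers $m$ in the duopoly thus chooses $m$ in the original market. A WSD that chooses a rival in the original market weakly prefers the merged rival in the duopoly. Ties in the duopoly have mass zero because $p'\ne p_m$.

In (d), database $m$ follows the monotone monopoly dynamics on the relevant region. The two sequences of iterates are monotone and converge to fixed points. ∎

We will also use two conditions under which a database is unchosen. For $M=2$ and $p_1<p_2$,

$$
q_1\ge q_2\ \Rightarrow\ T_2=0,\qquad\quad (q_2-q_1)p_1>(S-B)(p_2-p_1)\ \Rightarrow\ T_1=0. \tag{3}
$$

The first is immediate. For the second, a WSD that chooses database 1 must have both $\theta\ge p_1/(S-B)$ and $\theta(q_2-q_1)\le p_2-p_1$.

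For the rest of this subsection, $M=2$. For $\varepsilon\in\mathbb R$, define

$$
V_\varepsilon(q)=V(q-\varepsilon e),\qquad \Psi_\varepsilon=V_\varepsilon-H,\qquad Q_\varepsilon u=g\big(K*T(K*u-\varepsilon e)\big).
$$

Then $|\Psi_\varepsilon-\Psi|\le|\varepsilon|$, and $Q_\varepsilon$ decreases in $\varepsilon$. By the proof of Lemma 1, local maximizers of $\Psi_\varepsilon$ are constant fixed points of $Q_\varepsilon$.

For $\varepsilon>0$, call $\varphi$ a *lower barrier* if $\varphi\preceq Q_\varepsilon\varphi$ almost everywhere. For $\varepsilon<0$, call it an *upper barrier* if $\varphi\succeq Q_\varepsilon\varphi$ almost everywhere. Null sets are irrelevant after convolution. Put $L=4(S-B)\|K\|_\infty$.

**Lemma 5 (Sliding).** *If $\varphi$ is a lower barrier and $u^n\succeq\varphi$, then*

$$
q^{n+t}(x)\succeq(K*\varphi)(x-y)\qquad\text{whenever }|y|\le|\varepsilon|t/L .
$$

*For an upper barrier, the same holds with both orders reversed.*

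*Proof.* Writing $K$ as a mixture of indicators of discs gives $\|K(\cdot+y)-K\|_1\le4\|K\|_\infty|y|$. Thus each coordinate of $K*\varphi$ is $L$-Lipschitz. For $|y|\le\varepsilon/L$ we get $K*\varphi\succeq(K*\varphi)(\cdot-y)-\varepsilon e$, and so

$$
Q\varphi\succeq(Q_\varepsilon\varphi)(\cdot-y)\succeq\varphi(\cdot-y).
$$

Iterate this inequality and convolve with $K$. The other case is symmetric. ∎

We construct barriers by minimization. A *profile* is a radial map $u:\mathbb R^2\to\mathcal U$ that is nonincreasing in $|x|$ for the order $\succeq$. We also write $u(r)$ for its value at radius $r$.

Convolution with $K$ preserves radial monotonicity, because the overlap of two discs decreases with the distance between their centers. Hence $Q_\varepsilon$ maps profiles to profiles. By Helly's theorem, every sequence of profiles has a pointwise convergent subsequence.

Define the energy density $j[u]=K*H(u)-V_\varepsilon(K*u)$. Jensen's inequality gives

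$$
j[u]\ge-\Psi_\varepsilon(K*u). \tag{4}
$$

We use two classes of profiles, each specified by a radius $\rho$ and a constant $b\in\mathcal U$:

- **Class I:** $\varepsilon>0$, $b\preceq Q_\varepsilon b$, and $u=b$ outside $\mathbb D_\rho$.
- **Class II:** $\varepsilon<0$, $b\succeq Q_\varepsilon b$, and $u=b$ on $\mathbb D_\rho$.

**Lemma 6 (Minimizers Are Barriers).** *Let $u$ belong to one of these classes. Suppose that $\int(j[\tilde u]-j[u])\ge0$ for every $\tilde u$ in that class that is uniformly close enough to $u$ and differs from it only on a bounded set. Then $u$ is a lower barrier in Class I, and an upper barrier in Class II.*

*Proof.* Put $A=K*T(K*u-\varepsilon e)$. The subgradient inequality and the symmetry of $K$ give

$$
\int(j[\tilde u]-j[u])\le\int\big[H(\tilde u)-H(u)-A\cdot(\tilde u-u)\big].
$$

Suppose that each coordinate of $\tilde u$ lies between those of $u$ and $g(A)=Q_\varepsilon u$. Then, by strict convexity, the right side is negative unless $\tilde u=u$ almost everywhere.

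In Class I, take $\tilde u=(1-\lambda)u+\lambda(u\wedge Q_\varepsilon u)$ with small $\lambda>0$. This profile is in the class because $Q_\varepsilon u\succeq Q_\varepsilon b\succeq b$. Hence $u\preceq Q_\varepsilon u$ almost everywhere.

In Class II, take $\tilde u=(1-\lambda)u+\lambda(u\vee w_i)$, where $w_i=Q_\varepsilon u$ on $\mathbb D_i$ and $w_i=\bot$ elsewhere. This profile is in the class because $Q_\varepsilon u\preceq b$. Hence $u\succeq Q_\varepsilon u$ almost everywhere on every $\mathbb D_i$. ∎

**Lemma 7 (A Barrier on a Disc).** *There is a constant $C$, depending only on $B$ and $S$, with the following property. For all prices and all $R\ge4$, there are a lower barrier $\varphi$ with $\varepsilon=1/R$ and a point $z\in\mathcal U$ such that*

$$
\varphi=\bot\ \text{ outside }\mathbb D_{R-1},\qquad (K*\varphi)(0)\succeq z,\qquad\Psi(z)\ge\max\Psi-C/R .
$$

*Proof.* Minimize $\int_{\mathbb D_R}j[u]$ over Class I with $b=\bot$ and $\rho=R-1$. A minimizer $\varphi$ exists by Helly's theorem and bounded convergence. Changes within the class affect $j$ only in $\mathbb D_R$, so $\varphi$ is a lower barrier by Lemma 6.

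Compare $\varphi$ with the profile that equals a maximizer of $\Psi$ on $\mathbb D_{R-1}$. The density of that profile is bounded, and it is at most $-\max\Psi+1/R$ on $\mathbb D_{R-2}$. The average of $j[\varphi]$ over $\mathbb D_R$ is therefore at most $-\max\Psi+O(1/R)$. By (4), some value $z$ of $K*\varphi$ satisfies the required bound on $\Psi$. Radial monotonicity gives $(K*\varphi)(0)\succeq z$. ∎

### C. Proof for Theorem 1

Consider a duopoly in which database 1 has the stronghold $\mathbb D(x_0,R)$. Then $u^0=\top$ on $\mathbb D(x_0,R-1)$, so $u^0$ dominates a translate of the barrier in Lemma 7. By Lemma 5, on every fixed disc we eventually have

$$
q^t\succeq z_R,\qquad\text{where }\Psi(z_R)\ge\max\Psi-C/R. \tag{5}
$$

Every limit point of $z_R$ maximizes the potential at the limiting prices. A stronghold of database 2 gives the same statement with the order reversed.

(a) The two bounds squeeze $q^t$ between points that tend to $z$. Apply Lemma 1.

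(b) Let $p$ be the lowest price and $p_0$ its limit. Bound $\eta^t_m$ by the monopoly trajectory of Lemma 4(c). This trajectory initially vanishes on a rival's stronghold. Give that disc to a dummy database with price $S-B$. The dummy is never chosen, so it does not affect the trajectory.

The reversed form of (5) now shows that eventually $q_m^t\le g(d(p_0))+o(1)$ on every fixed disc. This holds for every $m$. By Lemma 4(c), the total share is eventually at most

$$
N_p\big(g(d(p_0))+o(1)\big)=d(p_0)+o(1).
$$

(c) Merge the rivals of $m$ at their lowest price, and label $m$ as database 1. By (5), eventually $\eta^{t+1}\succeq T(z_R)$ on every fixed disc. By Lemmas 1 and 3, each limit point of $T(z_R)$ has the form $(g^{-1}(u),0)$, where $u$ maximizes $\psi_{\bar p_m}$. Lemmas 2 and 4(b) finish the proof. ∎

### D. Proof for Proposition 1

The interval $\Theta(\kappa,u^*)$ has positive mass and lies in $[\kappa/(S-B),1]$. Hence $0<\Lambda<\infty$.

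By Jensen's inequality, the integrand of (2) is at least $\Psi^*-\Psi^0(k*w)\ge0$. The curve $k*w$ is $L$-Lipschitz in each coordinate and crosses the diagonal $u_1=u_2$. On a fixed neighborhood of the diagonal, $\Psi^*-\Psi^0$ is bounded away from zero. Hence $\sigma>0$.

For the upper bound, let $w$ jump from $z^+$ to $z^-$ at the origin. Then $H(w)$ is constant. The larger coordinate of $(k*w)(s)$ is

$$
\hat q(s)=u^*-(u^*-g(0))\Pr(Y_1>|s|).
$$

The integrand equals $v_\kappa(u^*)-v_\kappa(\hat q(s))$, which is at most $d(\kappa)(u^*-\hat q(s))$ by convexity. Integrating over $s$ gives the bound. ∎

### E. Proof for Theorem 2

By Lemma 4(b) and (d), it suffices to treat a duopoly with $p_2-p_1=h/R$ and to show that the rival of $m$ is eventually unchosen on every fixed disc. In case (a), $m=1$, and in case (b), $m=2$. Center the disc of radius $R$ at the origin.

If the theorem failed, it would fail along a sequence with $R\to\infty$ and $p_1,p_2\to\kappa$. We work along such a sequence and pass to subsequences freely.

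Fix $\tau\neq0$ with the sign of $h-h^*$ and with $2|\tau|<|\Lambda h-\sigma|$. Put $\varepsilon=\tau/R$.

**Step 1: The potential gap.** Let $\mathcal U^\pm=\{u\in\mathcal U:\pm(u_1-u_2)\ge0\}$. Let $y^\pm$ maximize $\Psi_\varepsilon$ on $\mathcal U^\pm$, with value $\Psi^\pm$. Since $\Psi_\varepsilon\to\Psi^0$ uniformly, we have $\Psi^\pm\to\Psi^*$, and $y^\pm\to z^\pm$ for any choice of maximizers. For large $R$, the points $y^\pm$ are thus local maximizers on $\mathcal U$. They are fixed by $Q_\varepsilon$, and $y^+\succeq y^-$.

By (3), for large $R$, database 2 is unchosen on a fixed neighborhood of $z^+$, and database 1 is unchosen on a fixed neighborhood of $z^-$. The maxima of the unshifted potential $\Psi$ on $\mathcal U^+$ and $\mathcal U^-$ are therefore $\max\psi_{p_1}$ and $\max\psi_{p_2}$. Moreover,

$$
\psi_{p_1}(u)-\psi_{p_2}(u)=\int_{p_1}^{p_2}\int_{\Theta(p,u)}\frac{dF(\theta)}\theta\,dp .
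$$

Evaluate this at the maximizers of $\psi_{p_1}$ and $\psi_{p_2}$, both of which tend to $u^*$. This gives $R(\max\psi_{p_1}-\max\psi_{p_2})\to\Lambda h$. Along a subsequence,

$$
R(\Psi^+-\Psi^-)\to\Delta,\qquad|\Delta-\Lambda h|\le2|\tau| .
$$

Thus $\Delta>\sigma$ in case (a), and $\Delta<\sigma$ in case (b).

**Step 2: Boundary values.** Let $n=\lfloor\sqrt R\rfloor$, and use the following data.

| Case | Class | $\rho$ | $b$ | $\Omega$ | $\chi$ |
|---|---|---|---|---|---|
| (a) | I | $R-2n-1$ | $Q_\varepsilon^n\bot$ | $\mathbb D_{\rho+1}$ | $0$ |
| (b) | II | $R+2n+1$ | $Q_\varepsilon^n\top$ | $\mathbb R^2\setminus\mathbb D_{\rho-1}$ | $1$ |

The orbits of $\bot$ and $\top$ are monotone, so $b$ satisfies the condition of its class.

In case (a), $Q_\varepsilon^i\bot\preceq b\preceq y^-$ for $i\le n$. For fixed $i$, (3) shows that $Q_\varepsilon^i\bot\to(g(0),g(a_i))$, where $a_i$ is the $i$-th iterate of $N_\kappa\circ g$ from $1$. Regularity gives $a_i\downarrow d(\kappa)$. Hence $b\to z^-$. In the same way, $b\succeq y^+$ and $b\to z^+$ in case (b).

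In case (a), every lower barrier $\varphi$ in the class satisfies $\varphi\preceq u^n$. Indeed,

$$
\varphi\preceq Q_\varepsilon^n\varphi\preceq Q^n\top=u^n\ \text{ on }\mathbb D_\rho,
\qquad
\varphi=b\preceq Q^n\bot\preceq u^n\ \text{ elsewhere}.
$$

In case (b), every upper barrier in the class satisfies $\varphi\succeq u^n$, because

$$
\varphi=b\succeq Q^n\top\succeq u^n\ \text{ on }\mathbb D_\rho,
\qquad
\varphi\succeq Q_\varepsilon^n\varphi\succeq Q^n\bot=u^n\ \text{ elsewhere}.
$$

Define

$$
\mathcal E[u]=\int_\Omega\big(\Psi^-+j[u]\big),\qquad f(r)=2\pi\sigma r-\pi\Delta(r^2-\chi).
$$

We have $f'(1)=2\pi(\sigma-\Delta)$. We can therefore fix $r_0$ with $f(r_0)>f(1)$, where $0<r_0<1$ in case (a) and $r_0>1$ in case (b).

**Step 3: A lower bound.** Consider profiles $u=u_R$ for which the two coordinates of $(K*u)(r_0R)$ are equal. We claim that

$$
\liminf\mathcal E[u]/R\ge f(r_0). \tag{6}
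$$

Write $G=\mathbb D_{r_0R}$. Then

$$
\mathcal E[u]=-(\Psi^+-\Psi^-)|\Omega\cap G|+\int_{\Omega\cap G}(\Psi^++j[u])+\int_{\Omega\setminus G}(\Psi^-+j[u]).
$$

After division by $R$, the first term tends to $-\pi\Delta(r_0^2-\chi)$. The function $K*u$ takes values in $\mathcal U^+$ on $G$ and in $\mathcal U^-$ outside $G$. By (4), both integrands are nonnegative.

Take a subsequence that realizes the lower limit and along which $u(r_0R+s)$ converges pointwise to a monotone map $w(s)$. For fixed $s$,

$$
\big|(r_0R+s,0)+Y\big|-r_0R\to s+Y_1 .
$$

Since $Y_1$ has a density, $s+Y_1$ is almost surely a continuity point of $w$. Hence $(K*u)(r_0R+s)\to(k*w)(s)$, and the integrands above converge to the integrand of (2).

Apply Fatou's lemma in polar coordinates. The lower limit of the sum of the two integrals, divided by $R$, is at least $2\pi r_0$ times the integral in (2) evaluated at $w$.

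If that integral is infinite, (6) follows. Otherwise, both $w(-\infty)$ and $w(+\infty)$ maximize $\Psi^0$. They lie in $\mathcal U^+$ and $\mathcal U^-$ respectively, because $(k*w)(0)$ is on the diagonal. So $w$ is a border, and the integral is at least $\sigma$. This proves (6).

**Step 4: A trial profile.** Fix $\zeta>0$ with $f(1)+2\pi\zeta<f(r_0)$. There is a border $w$ whose integral in (2) is at most $\sigma+\zeta$ and which is constant on each side of some interval $[-W,W]$. To obtain it, replace the tails of a nearly optimal border by $z^+$ and $z^-$. The new integrand vanishes for $|s|>W+1$ and is unchanged for $|s|<W-1$. On the two remaining intervals it tends to zero as $W\to\infty$.

Put $s_R=\rho-W$ in case (a) and $s_R=\rho+W$ in case (b). Define

$$
u(x)=\big(w(|x|-s_R)\wedge y^+\big)\vee y^-\qquad\text{for }\big||x|-s_R\big|<W .
$$

In case (a), set $u=y^+$ inside this annulus and $u=b$ outside it. In case (b), set $u=b$ inside and $u=y^-$ outside. By Steps 1 and 2, $u$ is a profile in the required class.

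On the annulus $\big||x|-s_R\big|\le W+1$, the integrand of $\mathcal E$ converges boundedly to that of (2). On the rest of $\Omega$, it equals $\Psi^--\Psi^+$ in case (a) and zero in case (b). Since $s_R/R\to1$,

$$
\limsup\mathcal E[u]/R\le f(1)+2\pi\zeta<f(r_0). \tag{7}
$$

**Step 5: The barrier.** Minimize $\mathcal E$ over the class, subject to

$$
(K*u)(r_0R)\in\mathcal U^+\ \text{ in case (a)},\qquad (K*u)(r_0R)\in\mathcal U^-\ \text{ in case (b)}.
$$

The trial profile is feasible for large $R$. A minimizer $\varphi$ exists by Helly's theorem and bounded convergence. In case (b) we also use Fatou's lemma outside $\mathbb D_{r_0R}$, where the integrand is nonnegative.

By (6) and (7), the point $(K*\varphi)(r_0R)$ is off the diagonal for large $R$. Uniformly small changes therefore preserve the constraint. Changes within the class affect $j$ only in $\Omega$, so Lemma 6 shows that $\varphi$ is a barrier. By Step 2, Lemma 5 applies from slot $n$.

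In case (a), on every fixed disc we eventually have $q^t\succeq(K*\varphi)(0)\in\mathcal U^+$. By (3), database 2 is unchosen there.

In case (b), $\mathcal E[\varphi]$ is finite. The limit of $K*\varphi$ at infinity must therefore maximize $\Psi_\varepsilon$ on $\mathcal U^-$, so it is close to $z^-$. By Step 1, database 1 is unchosen at $(K*\varphi)(s)$ for some finite radius $s$. For every $x$, there is a $y$ with $|y|\le s$ and $|x-y|\ge s$. Lemma 5 gives $q^{n+t}\preceq(K*\varphi)(s)$ everywhere once $t\ge sL/|\varepsilon|$. From then on, database 1 is unchosen everywhere. ∎

### F. Proof for Theorem 3

Take an asymptotic equilibrium. Pass to a subsequence along which prices, demands and profits converge to $\bar p_m$, $\bar D_m$ and $\bar\Pi_m$. We first show that

$$
\bar\Pi_m\ge(p-c_m)\,d(p)\qquad\text{for }c_m\le p\le\min_{j\ne m}\bar p_j . \tag{8}
$$

The case $p=c_m$ is trivial. Otherwise, by Theorem 1(c), a deviation to a fixed price $p'\in[c_m,p)$ earns at least $(p'-c_m)d(p)$ in the limit. Let $p'\uparrow p$. In particular, (8) gives $\bar\Pi_1\ge\Pi^{\mathrm B}$.

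If all limiting profits vanish, then $\Pi^{\mathrm B}=0$ and the claim holds. Suppose that some limiting profit is positive, and let $p_0=\min_m\bar p_m$. Then $d(p_0)>0$ by Theorem 1(b). We claim that only one database $i$ has positive limiting demand, and that $\bar p_i=p_0$.

If a single database has the limiting price $p_0$, this follows from Theorem 1(c). If several do, then one of them, say $i$, has $c_i<p_0$. For $M\ge3$ this holds because the costs are distinct, and for $M=2$ it holds because some profit is positive. Then (8) gives $\bar D_i\ge d(p_0)$, and Theorem 1(b) leaves no demand for the others.

Every $j\ne i$ now has $\bar\Pi_j=0$. By (8), $c_j\ge p_0>c_i$. Hence $i=1$ and $p_0\le c_2$, so

$$
\bar\Pi_1\le(p_0-c_1)d(p_0)\le\Pi^{\mathrm B}.
$$

This proves the limits.

For existence, first let $c_1<c_2$ and fix $\zeta>0$. Choose $c_1\le p<p'\le c_2$ with $(p-c_1)d(p')\ge\Pi^{\mathrm B}-\zeta$. Let database 1 charge $p$, and let the others charge their costs.

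By Theorem 1(c), database 1 earns at least $\Pi^{\mathrm B}-\zeta-o(1)$, and any convergent sequence of deviations by a rival earns $o(1)$. Now consider a convergent sequence of deviations by database 1. If its limit is at most $c_2$, it earns at most $\Pi^{\mathrm B}+o(1)$ by Theorem 1(b). If its limit exceeds $c_2$, it earns $o(1)$ by Theorem 1(c).

By compactness, all gains from deviation are at most $\zeta+o(1)$. Let $\zeta\to0$ slowly. If $M=2$ and $c_1=c_2$, the same argument applies with both prices equal to cost. ∎

### G. Proof for Theorem 4

Write $d_0=d(\kappa)$, and consider any sequence of price equilibria with $R\to\infty$. By Theorem 3, both profits tend to zero. Since $d>0$ near $\kappa$, (8) forces both prices to tend to $\kappa$. Theorem 1(b) then gives

$$
D_1+D_2\le d_0+o(1). \tag{9}
$$

Put $x_m=R(p_m-\kappa)$ and fix $h>h^*$. By Theorem 2(a), database $m$ can take over by undercutting its rival $j$ by $h/R$. Hence

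$$
R\,\Pi_m\ge(x_j-h)^+\,(d_0-o(1)). \tag{10}
$$

**Part (a).** Label the databases so that $x_1\le x_2$. If $x_2\ge x_1+h$, then $\Pi_2=0$. In this case (10) gives $x_1\le h$, so $R(\Pi_1+\Pi_2)\le hd_0+o(1)$.

Otherwise $x_2<x_1+h$. By (9) and (10),

$$
(x_1+x_2-2h)(d_0-o(1))\le R(\Pi_1+\Pi_2)\le x_2(d_0+o(1)).
$$

It follows that $x_1\le2h+o(1)$ and $x_2\le3h+o(1)$. Letting $h\downarrow h^*$ proves (a).

**Part (b): Prices and demands.** Fix $0<h'<h^*<h$. By Theorem 2(b), the incumbent takes over at the price $p_1+h'/R$. Thus

$$
(x_1+h')(d_0-o(1))\le R\,\Pi_2\le x_2(d_0+o(1)).
$$

By part (a), $x_1$ is bounded. Since $\Pi_2>0$, Theorem 2(a) gives $x_2<x_1+h$. Letting $h'$ and $h$ tend to $h^*$ yields $x_2-x_1\to h^*$ and $D_2\to d_0$.

By (9), $D_1\to0$, so $R\,\Pi_1\to0$. Now (10) gives $\limsup x_2\le h^*$. Hence $x_1\to0$ and $x_2\to h^*$.

**Part (b): Existence.** Fix a large $R$ and set $p_1=\kappa$. Let

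$$
J=\big[\kappa+h^*/(2R),\ \kappa+2h^*/R\big],
$$

and let $\mathcal W$ be the set of $p_2\in J$ at which the entrant takes over. By Theorem 2, $\mathcal W$ contains the right endpoint of $J$ and not the left endpoint. By Lemma 4, it is closed under increasing $p_2$. All the states $u^t$ are profiles.

*Claim 1. There is a radius $R_1$ such that, for $p_2\in J$, we have $p_2\in\mathcal W$ if and only if $q_1^t(R_1)>q_2^t(R_1)$ for some $t$.*

The condition is necessary, because a takeover gives $q^t\to z^+$ on every disc.

For sufficiency, apply Lemma 7 at the prices $(\kappa,\min J)$ with a very large radius $\rho$. At these prices $z^+$ is the unique maximizer of $\Psi$. We obtain a lower barrier $\varphi$, with $\varepsilon=1/\rho$, that equals $\bot$ outside $\mathbb D_\rho$ and has $(K*\varphi)(0)\in\mathcal U^+$. It is a lower barrier for every $p_2\in J$. Also $\varphi\preceq z^+$, since $\varphi\preceq Q^i\top\to z^+$.

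Choose $i$ so that the $i$-th iterate of $g\circ N_\kappa$ from $g(0)$ exceeds $u^*-\varepsilon$. Put $R_1=\rho+2i$.

Suppose that $q_1^t(R_1)>q_2^t(R_1)$. By (3), the incumbent is unchosen on $\mathbb D_{R_1}$. Its quality falls to $g(0)$, and it stays unchosen on a disc whose radius shrinks by at most two per slot. After $i$ slots, $u^{t+i}\succeq z^+-\varepsilon e$ on $\mathbb D_\rho$. Hence $u^{t+i}\succeq\varphi-\varepsilon e$ everywhere, and

$$
u^{t+i+1}\succeq Q_\varepsilon\varphi\succeq\varphi .
$$

Lemma 5, (3) and Lemma 4(d) show that the entrant takes over. This proves Claim 1.

For $p_2\in J$ the two prices differ, so ties have mass zero and $q^t(R_1)$ is continuous in $p_2$. By Claim 1, $\mathcal W$ is open in $J$. Hence $\mathcal W=(P^*,\max J]$ for some $P^*\in J$.

*Claim 2. If $p_2\in J\setminus\mathcal W$, then $D_1=0$ and $D_2=d(p_2)$.*

Let $a^t=K*\eta^t$. By Claim 1 and radial monotonicity, $a_1^t\le a_2^t$ outside $\mathbb D_{R_1+1}$ for all $t$. By Lemma 4(c) and regularity, $a_1^t+a_2^t\le4d_0/3$ from some slot $t_0$ on. Up to slot $t_0$, distant sites follow the constant orbit of $\bot$, on which the entrant is unchosen by (3). Hence there is a radius $R_2\ge R+1$ such that

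$$
a_1^t\le2d_0/3\quad\text{outside }\mathbb D_{R_2},\ \text{for all }t. \tag{11}
$$

Replace the entrant's quality function by a continuous, strictly increasing $\tilde g\le g$ that agrees with $g$ on $[0,2d_0/3]$ and has $\tilde g(1)<u^*$. Choose $\tilde g$ independently of $R$, and let $\tilde Q$ be the modified update. By (11), $u^{t+1}=\tilde Qu^t$ outside $\mathbb D_{R_2}$.

At the prices $(\kappa,\kappa)$, the modified potential is at most $\Psi^0$ and equals $\Psi^*$ at $z^-$. Its box excludes $z^+$. Its unique maximizer is therefore $z^-$.

Apply Lemma 7 to the modified market at the prices $(\kappa,p_2)$, with the labels exchanged. We obtain a function $\tilde\varphi\succeq\tilde Q\tilde\varphi$ that equals the greatest point of the modified box outside $\mathbb D_{R-1}$. It satisfies $(K*\tilde\varphi)(0)\preceq z$, where $z\to z^-$ as $R\to\infty$, uniformly for $p_2\in J$. Since $R$ is large, the entrant is unchosen at $z$.

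Fix $x$ with $|x|>R_2+R+1$. We show by induction that $u^t\preceq\tilde\varphi(\cdot-x)$ on $\mathbb D(x,R+1)$. Initially $u^0=\bot$ there. On $\mathbb D(x,R-1)$, the induction step follows from the monotonicity of $\tilde Q$. On the remaining annulus it follows from (11), which keeps $u^{t+1}$ in the modified box.

Thus $q^t(x)\preceq z$ for all $t$, and the entrant is never chosen outside a fixed disc. This gives $D_1=0$, and Lemma 4(d) gives $D_2=d(p_2)$. Claim 2 is proved.

By Theorem 2(b), the conclusion of Claim 2 also holds for $\kappa\le p_2\le\min J$. Against $p_1=\kappa$, the incumbent therefore earns $(p_2-\kappa)d(p_2)$ on $[\kappa,P^*]$, and zero at higher prices. This function is continuous on $[\kappa,P^*]$, so it has a maximizer $p_2^*$ there.

Against $p_2^*$, the entrant has zero demand at the price $\kappa$. By Lemma 4(a), it has zero demand at every higher price. Hence $(\kappa,p_2^*)$ is a price equilibrium. ∎
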